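\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Proof that Early-stopping Validation Preserves Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early stopping is a common way to choose among nested models. Schuler, Li and van der Laan proved that, for empirical loss minimizers under a Donsker condition, it preserves the convergence rate of the largest model. We prove their theorem with one chain of three inequalities that compares validation loss directly to training loss. The proof needs no lemmas and no population minimizers in the intermediate models, and it removes the hypothesis that the models contain the constants. Separately, we derive the theorem's main application, the rate of lassoed tree boosting, without bracketing entropy or peeling.
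\end{abstract}

\section{Introduction}

Many regression methods fit a sequence of growing models and stop when the loss on held-out data goes up. The danger is that a chance increase ends the search while the model is still badly biased. This matters in causal inference, where confidence intervals often depend on regressions converging faster than $n^{-1/4}$ in L2.

Schuler, Li and van der Laan \cite{ltb} showed that the danger vanishes asymptotically for nested empirical loss minimizers, as long as increases below a suitable tolerance are ignored. This is the main theorem of their paper. They use it to transfer the $n^{-1/3}(\log n)^{2(p-1)/3}$ rate of the highly adaptive lasso (HAL) \cite{hal,bibaut,fang} to a boosting algorithm in $p$ dimensions. Their proof passes through the population minimizer of every intermediate model and uses two lemmas and three corollaries. We know of no other proof. Later work treats related procedures: model selection from the decreasing sequence of minimal training losses \cite{hajiani}, early-stopped aggregation \cite{ohn}, and rate-preserving fits on random subsets of a basis \cite{balkus}.

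Here we give a proof that works only with the two samples. Training loss cannot increase as the model grows. So if training and validation loss are within $D_n$ of each other over the whole class, validation loss cannot increase by more than $2D_n$, which is eventually below the tolerance. The complete proof is Appendix \ref{app:main}.

The strategy of showing that the rule asymptotically never triggers comes from \cite{ltb}. The inequality we use is the classical Vapnik--Chervonenkis argument for empirical minimizers \cite[Lemma 8.2]{dgl}, with the validation sample in the role of the population. Our contribution is to observe that this inequality does all of the work.

For completeness we also prove the rate for lassoed boosting, which \cite{ltb} obtains by appeal to the entropy calculations of \cite{bibaut}. Appendices \ref{app:lemmas} and \ref{app:rate} serve only that application.

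\section{Notation and Preliminaries}

We follow the notation of \cite{ltb}. Let $(X,Y)\in[0,1]^p\times\mathbb R$ have distribution $P$. Let $P_n$ and $\tilde P_n$ be the empirical measures of IID training and validation samples of sizes $n$ and $\tilde n$. We write $Qg=\int g\,dQ$, holding $g$ fixed if it is random. A loss $L$ maps a prediction function $\phi$ to a function $L\phi$ of $(X,Y)$. Given the target $f$, we write $\bar L\phi=L\phi-Lf$ and call $d(\phi)=P\bar L\phi$ the \emph{divergence}. The L2$(P)$ norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. Probabilities are outer probabilities where necessary.

\paragraph*{Donsker Classes}
A class $\mathcal M$ is Donsker if $\sqrt n(P_n-P)$ converges weakly to a tight limit in the space of bounded functions on $\mathcal M$ with the supremum norm. We keep two standing assumptions from Appendix A of \cite{ltb}. First, the Donsker condition applies to the losses $L\F=\{L\phi:\phi\in\F\}$. Section \ref{sec:demo} shows that the theorem is false otherwise. Second, $n=O(\tilde n)$, as with any split in fixed proportions. This is implicit in the note following their Lemma 2.

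\paragraph*{Sectional Variation}
For $c\in[0,1]^p$ let $h_c(x)=1(c\le x)$ be a \emph{step}, with the inequality read coordinatewise. The cadlag functions of bounded sectional variation are the functions $\phi=\int h_c\,d\mu(c)$ with $\mu$ a finite signed measure on $[0,1]^p$. The norm $\|\phi\|_v$, which includes $|\phi(0)|$, is the total variation of $\mu$ \cite{gill,bibaut}. The reader may take this as the definition. We put $\F(M)=\{\phi:\|\phi\|_v\le M\}$ and note that $\sup_x|\phi(x)|\le\|\phi\|_v$.

\section{Lassoed Tree Boosting}
\label{sec:algorithm}

The motivating algorithm, in the form analyzed in Section 4 of \cite{ltb}, runs for at most $K_n$ rounds. It has fixed bounds $B,M$ and a tolerance $\epsilon_n$. Round $k$ is as follows:
\begin{enumerate}
\item Add boosted trees to the current bases and call the result $H_k$. The choice of trees may depend on both samples.
\item For each $m$ in a finite subset of $[0,M]$ that includes $M$, minimize the training loss of $\beta_0+H_k\beta$ subject to $|\beta_0|\le B$ and $\|\beta\|_1\le m$.
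\item Among these fits, select one with the least validation loss.
\item Compare the selection with every fit from an earlier round whose $\|\beta\|_1$ is no larger. If its validation loss exceeds any of theirs by more than $\epsilon_n$, stop and return the previous round's selection.
\end{enumerate}
If the rule never triggers, the last selection is returned.

As in \cite{ltb}, the bases must be bounded and exhaustive. \emph{Bounded} means that each has variation norm at most a constant $V\ge1$. This holds for trees with bounded depth and leaf values, because the indicator of a leaf is a signed sum of at most $2^p$ steps. All fits then lie in $\F(R)$ with $R=B+MV$. \emph{Exhaustive} means that $H_{K_n}$ includes the steps $h_c$ for all $c$ in the grid $C_n$, the product of the sets of training values of the $p$ covariates.

We have made a bound on the intercept explicit. For squared error the best free intercept is $P_n(Y-H_k\beta)$. So if $B>|PY|+MV$, then with probability tending to one the bound changes none of the fits.

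\section{Convergence Rate}

We first state the general theorem and explain why its proof is short. We then apply it to lassoed boosting.

\subsection{Early-stopping Validation}

The following is Theorem 1 of \cite{ltb}, without the requirement that the models contain the constant functions.

\begin{restatable}[Early stopping preserves rates]{theorem}{THMstopping}
\label{thm:stop}
Let $\F$ be a fixed class with $L\F$ Donsker, and let $f$ minimize $PL\phi$ over $\F$. Let
\[
\F_{1,n}\subset\F_{2,n}\subset\dots\subset\F_{K_n,n}\subset\F
\]
be possibly random or data-dependent, and let $f_{k,n}$ minimize $P_nL\phi$ over $\F_{k,n}$. Suppose $\sqrt n\,\epsilon_n\to\infty$. Let $k_n^*$ be the first $k<K_n$ for which
\[
\Delta_{k,n}=\tilde P_nLf_{k+1,n}-\tilde P_nLf_{k,n}>\epsilon_n,
\]
or $K_n$ if there is none. Then $P\{k_n^*<K_n\}\to0$. If $d(f_{K_n,n})=o_P(r_n)$ then $d(f_{k_n^*,n})=o_P(r_n)$, and likewise for $O_P(r_n)$.
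\end{restatable}

The proof is in Appendix \ref{app:main}. To picture it, plot both losses against $k$. The training curve never rises, and the validation curve stays in a band of width $O_P(n^{-1/2})$ around it. A curve in that band has no room to rise by $\epsilon_n$.

Two parts of the original argument disappear. To control $\Delta_{k,n}$, the proof in \cite{ltb} passes from validation loss to population loss. It then compares each fit with the population minimizer in its own random model, and uses the monotonicity of those minima (their Corollaries 1 and 2). We use the monotonicity of the training loss, which holds exactly in every sample. The original also bounds the worst divergence that an early stop could produce, and multiplies it by a rate for the indicator of stopping (their Lemma 1, Corollary 3 and Condition 1). No such bound is needed, since estimators that coincide with probability tending to one have the same rates in probability.

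Dropping the constants is useful. For squared error and a constant $a$, the deviation $(P_n-P)(a-Y)^2$ is unbounded in $a$ whenever $P_nY\ne PY$. Outside degenerate cases, a class containing all constants therefore cannot have Donsker squared-error losses.

\subsection{Lasso Tuning}

The proof of Theorem \ref{thm:stop} applies to any two fits such that the earlier is feasible for the problem solved by the later. Step 4 of the algorithm compares only such pairs, so tuning the L1 bound needs no new stopping argument.

To get a rate we need the usual kind of conditions on the loss. We take $L\phi(x,y)=\rho(\phi(x),y)$ and assume that, for some $b,\kappa>0$:
\begin{itemize}
\item[(L1)] $\rho(\cdot,y)$ is $\Lambda(y)$-Lipschitz on $[-R,R]$, where $E[e^{\Lambda(Y)/b}\mid X]\le2$;
\item[(L2)] $d(\phi)\ge\kappa\|\phi-f\|^2$ for all $\phi\in\F(R)$.
\end{itemize}
For $f\in\F(M)$, these hold for squared error when $f=E[Y\mid X]$ and the noise is subexponential uniformly in $X$. They also hold for logistic loss when $f$ is the conditional log-odds. Define
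\[
\delta_n=n^{-1/3}\quad(p=1),\qquad\delta_n=n^{-1/3}(\log n)^{p/3}\quad(p\ge2).
\]

\begin{restatable}[Rate of lassoed boosting]{theorem}{THMrate}
\label{thm:rate}
Suppose $f\in\F(M)$, conditions (L1) and (L2) hold, the bases are bounded and exhaustive, and $\sqrt n\,\epsilon_n\to\infty$. Then the output $f_n$ of the algorithm in Section \ref{sec:algorithm} satisfies $\|f_n-f\|=O_P(\delta_n)$. In particular,
\[
\|f_n-f\|=O_P\big(n^{-1/3}(\log n)^{2(p-1)/3}\big).
\]
\end{restatable}

The distribution of $X$ is arbitrary. The idea is that, on any $n$ points, all the steps lie close to one subspace of small dimension. We pay for the dimension of that subspace and handle what is left with a union bound. We do not claim that the logarithmic factor is optimal, and a smaller one is known for lattice designs with Gaussian noise \cite{fang}.

\section{Demonstration}
\label{sec:demo}

The statement of the theorem in \cite{ltb} calls $\F$ Donsker and leaves the condition on $L\F$ to the appendix. The following example shows that the second condition cannot be omitted, even for squared error. Our formulation therefore gives up nothing by stating it.

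Let $X=(U_1,U_2)$ be uniform on $(0,1]^2$, and let $Y=f(X)$ be $1$ if $U_1\ge1/2$ and $-1$ otherwise. Put $g(X)=f(X)+U_2^{-1/3}/\sqrt3$. Let $\F_1$ be the constants, $\F_2=\F_1\cup\{g\}$ and $\F=\F_3=\F_2\cup\{f\}$. The empirical process vanishes on constants and $f,g$ are square integrable, so $\F$ is Donsker. Take independent samples with $\tilde n=n$, and take $\epsilon_n=n^{-2/5}$.

The last fit equals $f$ with probability tending to one. The first fit is the constant $P_nY$, whose training and validation losses are both $1+O_P(n^{-1})$. The loss $Lg$ has mean $1$ and tail $P\{Lg>t\}=(3t)^{-3/2}$ for $t\ge1/3$. By the stable limit theorem \cite[Section XVII.5]{feller}, $n^{1/3}(P_nLg-1)$ has a nondegenerate limit law with mean zero. So for some $a>0$ the event
\[
P_nLg<1-an^{-1/3},\qquad\tilde P_nLg>1+an^{-1/3}
\]
has probability bounded away from zero for large $n$. On this event, apart from a set of vanishing probability, $f_{2,n}=g$ and $\Delta_{1,n}>\epsilon_n$. The procedure then returns a constant, whose divergence is at least $1$.

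\section{Discussion}

The early-stopping theorem rests on two facts: training loss does not increase, and the two samples agree uniformly to within half the tolerance. Any sequence of fits with these properties is covered by the same proof, whether or not the fits are exact minimizers.

The short proof also makes the limits of the result easy to see. The rate is preserved because the rule eventually stops triggering, so the theorem promises no computational saving. It also says nothing about zero tolerance, or about a boosting run that would never exhaust the steps. These limits are shared with the analysis in \cite{ltb}, and removing them would take a different argument.

\appendix

\section{Proof of Theorem \ref{thm:stop}}
\label{app:main}

\THMstopping*

\begin{proof}
Let $D_n=\sup_{\phi\in\F}|(\tilde P_n-P_n)L\phi|$. Since $L\F$ is Donsker, the supremum norms of $\sqrt n(P_n-P)$ and $\sqrt{\tilde n}(\tilde P_n-P)$ over $L\F$ converge in distribution, by continuous mapping. The triangle inequality gives $D_n=O_P(n^{-1/2})$.

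For every $k<K_n$ we have $f_{k,n}\in\F_{k+1,n}$, and so
\begin{equation}
\label{eq:chain}
\tilde P_nLf_{k+1,n}\;\le\;P_nLf_{k+1,n}+D_n\;\le\;P_nLf_{k,n}+D_n\;\le\;\tilde P_nLf_{k,n}+2D_n.
\end{equation}
Hence $P\{k_n^*<K_n\}\le P\{2D_n>\epsilon_n\}\to0$. Both rate statements follow, because for every $t>0$
\[
P\{d(f_{k_n^*,n})>tr_n\}\le P\{d(f_{K_n,n})>tr_n\}+P\{k_n^*<K_n\}.\qedhere
\]
\end{proof}

\section{Lemmas for Theorem \ref{thm:rate}}
\label{app:lemmas}

Below, $\lesssim$ hides constants that depend only on $p,R,b,\kappa$, and the $\sigma_i$ are independent uniform signs. Suprema over $\F(R)$ are measurable, since rounding knots down shows that its members are pointwise limits from a fixed countable subclass. We use two standard facts.
\begin{itemize}
\item \emph{Contraction} \cite[Lemma 5]{mz}. If $|u_i(t)-u_i(t')|\le|v_i(t)-v_i(t')|$ for all $i,t,t'$, then for any function $w$,
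\[
E\sup_t\Big\{w(t)+\sum_i\sigma_iu_i(t)\Big\}\le E\sup_t\Big\{w(t)+\sum_i\sigma_iv_i(t)\Big\}.
\]
\item \emph{The VC maximal inequality}, applied to orthants \cite[Lemma 2.6.18, Theorems 2.6.7 and 2.14.1]{vw}. For IID pairs $(X_i,\xi_i)$,
\[
E\sup_c|(P_n-P)\xi h_c|\lesssim(E\xi^2/n)^{1/2}.
\]
\end{itemize}

For the first two lemmas, fix points $x_1,\dots,x_n$ and identify each function with its vector of values at these points. The steps give at most $(n+1)^p$ distinct vectors. The first lemma uses the decomposition behind range trees \cite{bentley}.

\begin{lemma}
\label{lem:space}
Let $s,\ell\ge1$ be integers with $n<2^\ell$. There is a subspace $W\subset\mathbb R^n$ of dimension at most $n\ell^{p-1}/s$ such that every step is within squared distance $s\ell^{p-1}$ of $W$.
\end{lemma}

\begin{proof}
Sort the points by decreasing last coordinate, so that $\{i:x_{ip}\ge c_p\}$ is an initial segment. For $p=1$, take the span of the indicators of the initial segments whose lengths are multiples of $s$.

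For $p>1$, consider the dyadic blocks $\{a2^j+1,\dots,(a+1)2^j\}$ contained in $\{1,\dots,n\}$. Their sizes sum to at most $n\ell$, and each initial segment is a disjoint union of at most $\ell$ of them. Apply the induction hypothesis to the first $p-1$ coordinates in each block, extend by zero, and let $W$ be the sum of the resulting spaces. Its dimension is at most $n\ell\cdot\ell^{p-2}/s$. A step is a sum of at most $\ell$ lower-dimensional steps on disjoint blocks. Their squared approximation errors add, to at most $\ell\cdot s\ell^{p-2}$.
\end{proof}

The next lemma uses the projection argument for lasso problems with correlated columns \cite{dhl,ovdg}. When $p=1$ we use Haar thresholding \cite{dj} instead, to avoid a logarithm.

\begin{lemma}
\label{lem:offset}
Let $n\ge2$ and let $\xi_1,\dots,\xi_n$ be independent and symmetric with $Ee^{|\xi_i|/b}\le2$. Then
\[
E\sup_{g\in\F(2R)}\{\ip\xi g-|g|^2\}\lesssim n\delta_n^2.
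\]
\end{lemma}

\begin{proof}
For any vector $u$, which may depend on $\xi$, we have $\ip ug-|g|^2\le|u|^2/4$. The supremum is therefore at most
\begin{equation}
\label{eq:split}
|u|^2/4+2R\max_c|\ip{\xi-u}{h_c}|.
\end{equation}
For a vector $a$ with $|a|\le1$, the power series of $\cosh$ gives $E\cosh(a_i\xi_i/b)\le1+a_i^2$. By independence and symmetry,
\begin{equation}
\label{eq:mgf}
Ee^{|\ip\xi a|/b}\le2\prod_i(1+a_i^2)\le2e.
\end{equation}
In particular, each moment of $\ip\xi a$ is bounded by a constant.

\emph{Case $p\ge2$.} Let $\ell=1+\lfloor\log_2n\rfloor$, let $\Pi$ be the orthogonal projection onto the space in Lemma \ref{lem:space}, and put $u=\Pi\xi$. Summing over an orthonormal basis of $W$ gives $E|u|^2\lesssim n\ell^{p-1}/s$. Also $\ip{\xi-u}{h_c}=\ip\xi{h_c-\Pi h_c}$. Jensen's inequality and \eqref{eq:mgf}, summed over the distinct steps, give
\[
E\max_c|\ip{\xi-u}{h_c}|\le b\sqrt{s\ell^{p-1}}\,\log\big(2e(n+1)^p\big)\lesssim\sqrt{s\ell^{p+1}}.
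\]
With $s=\lceil n^{2/3}\ell^{p/3-1}\rceil$, both terms of \eqref{eq:split} have expectation $\lesssim n^{1/3}\ell^{2p/3}$.

\emph{Case $p=1$.} Sort the points so that the steps indicate initial segments. Pad all vectors with zeros to a length $N<2n$ that is a power of two. The orthonormal Haar basis consists of a constant vector and, for each $t=2,4,\dots,N$, one mean-zero vector $\psi$ on each of the $N/t$ dyadic blocks of length $t$. Put $s=n^{2/3}$. Form $u$ from the Haar expansion of $\xi$ by deleting the nonconstant terms with $t<s$ and $|\ip\xi\psi|\le(s/t)^{1/4}$.

A step is orthogonal to all but at most one $\psi$ of each length $t$, and $|\ip\psi{h_c}|\le\sqrt t$. Also $z^21(|z|>\tau)\le z^{10}/\tau^8$. Summing over dyadic $t$,
\[
|\ip{\xi-u}{h_c}|\le\sum_{t<s}\sqrt t\,(s/t)^{1/4}\lesssim\sqrt s,
\qquad
E|u|^2\lesssim1+\sum_{t\ge s}\frac Nt+\sum_{t<s}\frac Nt\Big(\frac ts\Big)^2\lesssim\frac ns.
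\]
Both bounds equal $n^{1/3}$. Discarding the padded coordinates of $u$ preserves them, so \eqref{eq:split} completes the proof.
\end{proof}

We pass to the population by offset symmetrization \cite{lrs,krv}.

\begin{lemma}
\label{lem:compare}
Assume $f\in\F(R)$ and conditions (L1) and (L2), and put
\[
Z_n=\sup_{\phi\in\F(R)}\big\{|(P_n-P)\bar L\phi|-\tfrac12d(\phi)\big\}\ge0.
\]
Then $EZ_n\lesssim\delta_n^2$ and $E\sup_{\phi\in\F(R)}|(P_n-P)\bar L\phi|\lesssim n^{-1/2}$.
\end{lemma}

\begin{proof}
Fix $\gamma\ge0$ and a sign. Write $g=\phi-f\in\F(2R)$ and $q=\pm\bar L\phi-\gamma g^2$. Then
\[
T_\pm(\gamma):=\sup_\phi\{\pm(P-P_n)\bar L\phi-2\gamma Pg^2\}
=\sup_\phi\{(P-P_n)q-\gamma(P+P_n)g^2\}.
\]
This is nonnegative because $\phi=f$ is allowed. By Jensen's inequality, replacing $P$ on the right by an independent copy $P_n'$ of $P_n$ can only increase the expectation. Swapping the $i$th observations of the two samples according to $\sigma_i$ leaves their joint law and $P_n'+P_n$ unchanged. Splitting the supremum between the two samples gives the first inequality in
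\[
ET_\pm(\gamma)\le2E\sup_\phi P_n(\sigma q-\gamma g^2)\le2E\sup_{g\in\F(2R)}P_n(\xi g-\gamma g^2),
\]
where $\xi_i=\sigma_i(\Lambda(Y_i)+4R\gamma)$. The second is contraction, since $q(X_i,Y_i)$ is an $|\xi_i|$-Lipschitz function of $g(X_i)$.

Take $\gamma=\kappa/4$. Condition (L2) gives $Z_n\le T_+(\gamma)+T_-(\gamma)$. Given the covariates, the variables $\xi_i/\gamma$ satisfy the hypotheses of Lemma \ref{lem:offset} with another constant in place of $b$. This proves the first claim.

Now take $\gamma=0$. The last display is at most $4R\,E\sup_c|P_n\xi h_c|$. Each $\xi h_c$ has mean zero, so the VC maximal inequality proves the second claim.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}
\label{app:rate}

\THMrate*

\begin{proof}
Replacing $L$ by $\bar L$ changes neither the fits nor the comparisons. By Lemma \ref{lem:compare},
\[
D_n=\sup_{\phi\in\F(R)}|(\tilde P_n-P_n)\bar L\phi|=O_P(n^{-1/2}).
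\]
In every comparison in step 4, the earlier fit is feasible for the later problem. As in \eqref{eq:chain}, the increase in validation loss is then at most $2D_n$. So with probability tending to one the algorithm returns the selection $\hat f$ from round $K_n$.

Let $f^\circ$ be the fit from that round with $m=M$, and write $f=\int h_c\,d\mu(c)$. As in \cite{fang}, discard the knots $c$ whose steps vanish on the training data, and round the others up coordinatewise to $C_n$. This changes no training prediction and does not increase the total variation of $\mu$. The resulting function is feasible for the problem solved by $f^\circ$, so $P_n\bar Lf^\circ\le0$. Hence
\[
d(f^\circ)\le(P-P_n)\bar Lf^\circ\le\tfrac12d(f^\circ)+Z_n,
\]
which gives $d(f^\circ)\le2Z_n$.

Let $\tilde Z_n$ be the analogue of $Z_n$ for the validation sample. By step 3,
\[
\tfrac12d(\hat f)-\tilde Z_n\le\tilde P_n\bar L\hat f\le\tilde P_n\bar Lf^\circ\le\tfrac32d(f^\circ)+\tilde Z_n.
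\]
Lemma \ref{lem:compare} and $n=O(\tilde n)$ now give
\[
\kappa\|\hat f-f\|^2\le d(\hat f)\le6Z_n+4\tilde Z_n=O_P(\delta_n^2).
\]
The final assertion follows because $p/3\le2(p-1)/3$ for $p\ge2$, and $\delta_n$ has no logarithm for $p=1$.
\end{proof}

\end{document}
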